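# Sphere Retraction Can Cost Exponentially Many Integration Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled flow models spend test-time computation by refining a uniform time grid, and they stabilize long rollouts by retracting the latent state onto a sphere. We prove that this sampler can be exponentially wasteful. Every fixed softmax Transformer with analytic activations needs $e^{\Omega(D)}$ retracted steps to decide reachability at distance $D$ on graphs of size $\mathrm{poly}(D)$. The bound assumes that the output margin and the norms of the normalized states are at least inverse-polynomial, and that the initial state is polynomially bounded. It uses no complexity conjecture and is tight up to the constant in the exponent. In contrast, one fixed Transformer layer with local attention, started near a fixed vector, solves the same instances in $2D+2$ uniform steps without retraction, and in $D+1$ retracted steps on a geometric grid. The lower bound rests on a compression theorem: under the same conditions, the endpoint of $N$ uniform retracted steps can be recovered from polylogarithmically many network calls.

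## 1 Introduction

A flow model lets its user choose the number of integration steps after training. If each step acted like an iteration of a looped Transformer, a single trained network could solve deeper problems by using a finer grid.

Izermine et al. (2026) give two kinds of evidence for this view. Building on Zhu et al. (2025), they construct a flow whose Euler rollout explores one hop of a graph per step. They also train Unrolled Flow Models (UFMs) whose accuracy rises with the step count. The two settings differ. The construction has a width that grows with the graph and an exponentially small guaranteed margin. The Sudoku and Maze models have fixed weights, are evaluated on a uniform grid, and retract the state onto a sphere. This leaves open how much reasoning a fixed network can obtain from $N$ steps of the sampler that is actually used.

Zhang et al. (2026) show that a flow with a bounded Lipschitz velocity can be simulated in a few parallel rounds. Each round may still make $N$ network calls, and for softmax Transformers the resulting separation depends on a conjecture in circuit complexity. Their hypothesis also excludes the UFM velocity, which has a pole at $t=1$.

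We bound the total number of calls, which leads to an unconditional lower bound through communication complexity. We then exhibit a network whose speed changes exponentially when only the sampler is changed.

| Grid | Retraction | Steps for distance $D$ |
|---|---|---|
| uniform | no | $2D+2$ suffice for one fixed network |
| geometric | yes | $D+1$ suffice for the same network |
| uniform | yes | $e^{O(D)}$ suffice for the same network; every fixed smooth Transformer needs $e^{\Omega(D)}$ |

*Table 1: Reachability on bounded-degree graphs of size $\mathrm{poly}(D)$, at inverse-polynomial margin in the sense of Section 2.*

The paper makes three contributions. (i) We construct a fixed, time-independent network with local attention whose reasoning depth grows linearly with the number of plain Euler steps (Theorem 1). (ii) We prove that, at inverse-polynomial margin, every fixed smooth Transformer needs exponentially many uniform retracted steps, whatever its depth or training (Theorem 2). (iii) We compress a uniform retracted rollout of a fixed analytic denoiser into $O(\log^3(N/\delta))$ calls, where $\delta$ controls both the accuracy and the state norms (Theorem 5).

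## 2 Background

### 2.1 Euler rollouts

**Setup.** The latent state $z=(z^{(1)},\dots,z^{(n)})$ has one vector in $\mathbb R^d$ per position. We write $|\cdot|$ for the Euclidean norm and $\|z\|=\max_i|z^{(i)}|$. The retraction $\psi$ replaces each $z^{(i)}$ by $z^{(i)}/|z^{(i)}|$; other radii follow by rescaling. The denoiser may read both the raw and the normalized state:
$$\hat x(z,t)=F(z,\psi(z),t).$$
The prompt is left implicit in $F$.

**Two samplers.** For a grid $0=t_0<\dots<t_N=1$, put $\alpha_k=(t_{k+1}-t_k)/(1-t_k)$. The *plain* and *retracted* updates are
$$z_{k+1}=(1-\alpha_k)\,z_k+\alpha_k\hat x(z_k,t_k),\tag{1}$$
$$z_{k+1}=(1-\alpha_k)\,\psi(z_k)+\alpha_k\hat x(z_k,t_k).\tag{2}$$
As in UFM, a retracted rollout uses (1) for $k=0$ and (2) afterwards.

The *uniform* grid has $\alpha_k=1/(N-k)$. The *geometric* grid has $t_k=1-2^{-k}$ for $k<N$, so $\alpha_k=1/2$ until the last step. On the geometric grid, (2) is an ordinary normalized loop. Every grid ends with $\alpha_{N-1}=1$.

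**Regularity.** For $0<\delta\le1/4$, a rollout is *$\delta$-regular* if $\|z_0\|\le1/\delta$ and $|z_k^{(i)}|\ge\delta$ for all $i$ and all $k<N$. This is a margin condition on the normalizations. Without it, normalizing a nearly cancelled vector could magnify an arbitrarily small signal.

### 2.2 Smooth Transformers

**Graph and prompt.** Fix a *host graph* with a root and a target. An instance declares each vertex open or blocked, and asks whether an open path joins the root to the target. Mazes are the case of a grid host.

Each position $i$ is attached to a vertex. A vertex may own several positions, such as a prompt token and an answer slot. Position $i$ carries a feature vector $p_i$ in a fixed compact set. It may depend arbitrarily on the host graph, on $i$, and on whether its own vertex is blocked.

**Architecture.** Let $\nu(h)=h/\sqrt{|h|^2+\epsilon}$ for a fixed $\epsilon>0$. A *smooth Transformer* $F(z,u,t)$ starts from $h_i=W(p_i)\,(z^{(i)},u^{(i)},1)$, where the matrices $W(p)$ are uniformly bounded. It applies finitely many layers
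$$h_i\leftarrow h_i+\Phi(\nu(h_i),a_i,p_i,t)$$
and outputs a linear function of $h_i$. The vector $a_i$ collects the outputs of attention heads
$$\frac{\sum_{i'\in\mathcal N(i)}e^{\langle Q_i,K_{i'}\rangle}V_{i'}}{\sum_{i'\in\mathcal N(i)}e^{\langle Q_i,K_{i'}\rangle}}.$$
Here $Q_i,K_i,V_i$ are real-analytic functions of $(\nu(h_i),p_i,t)$, and each $\Phi$ is real-analytic. A *global* head attends to all positions. A *local* head attends to a nonempty set of positions at the same or adjacent vertices, determined by the host graph.

The class includes the UFM backbone: bidirectional softmax attention, pre-norm RMSNorm, SwiGLU, adaptive layer normalization, and rotary embeddings whose sines and cosines are stored in $p_i$. A network is *fixed* if its weights do not depend on the host graph or on $N$.

**Readout.** The logit is a 1-Lipschitz function of $z_N$ at a position of the target. A sampler *solves an instance with margin $\delta$* if, with probability at least $2/3$, the rollout is $\delta$-regular and the logit has the correct sign and magnitude at least $\delta$. The law of $z_0$ is arbitrary, except that it cannot depend on which vertices are blocked.

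## 3 Integration Steps and Graph Distance

### 3.1 One Network with Three Speeds

We state the construction for a task more general than reachability. In an *AND/OR graph*, each vertex is true, false, or an AND or OR of between one and four input vertices. Cycles are allowed, and the wiring is the host graph. True vertices have depth $0$. A gate has depth at most $j+1$ if its inputs of depth at most $j$ satisfy it. A vertex with no finite depth is *underivable*.

Reachability is the case in which the root is true, blocked vertices are false, and all others are OR gates. Depth then equals distance. The general problem is P-complete (Goldschlager, 1977).

> **Theorem 1 (Construction).** For each integer gain $\lambda\ge8$ there is a one-layer smooth Transformer with $d=3$, one local head, one position per vertex, and no time input, whose weights depend only on $\lambda$, such that the following holds.
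>
> Take any AND/OR graph, any $D\ge1$, and any $z_0$ within $0.1$ of $e_1$ at every position. The final logit is at least $1$ at every vertex of depth at most $D$, and at most $-1$ at every underivable vertex, in each of these cases:
>
> (a) plain rollout, uniform grid, $N\ge2D+2$;
>
> (b) retracted rollout, geometric grid, $N\ge D+1$;
>
> (c) retracted rollout, uniform grid, $N\ge\lambda e^{2D/\lambda}$.
>
> In each case the rollout is $\min(1/4,1/N)$-regular.

A Gaussian start $e_1+\sigma\xi$ meets the hypothesis with probability at least $0.99$ when $\sigma\le c/\sqrt{\log 2n}$, for an absolute constant $c$.

**Why the plain rollout is fast.** The network reads only the direction of each latent vector. A step of size $\alpha$ turns that direction by an angle of order $\alpha/|z^{(i)}|$. While a vertex waits for its inputs, the network makes its state spiral toward the origin. The Euler discretization stops the spiral at a radius of order $\alpha$, where a single step can switch the direction. The network thus adapts to the step size without being told $N$. Retraction resets the radius at every step and removes this effect. Appendix A gives the proof.

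### 3.2 No Fixed Smooth Transformer Avoids the Slowdown

Case (c) might be a defect of one construction. Global heads connect the root to the target in a single layer, so locality does not prevent a better network from being fast. The next theorem does.

> **Theorem 2 (Lower bound).** Fix a smooth Transformer whose keys have dimension at most $d_h$, and let $\kappa=2d_h+5$. There is $c>0$, depending only on the network, such that the following hold for its $N$-step retracted rollout on the uniform grid.
>
> (a) For every sufficiently large $D$, there is a host graph with maximum degree three and $O(D^{\kappa+1})$ vertices with this property. If the sampler solves with margin $\delta$ every instance whose target is unreachable or at distance $D$, then
> $$N/\delta\ge e^{cD}.$$
>
> (b) If the sampler solves reachability in all $w\times w$ mazes with margin $\delta$, then $N/\delta\ge\exp(c\,w^{1/\kappa})$.

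**Why global attention does not help.** We join the root to the target by many long corridors. Each has an entrance door set by Alice and an exit door set by Bob. The target is reachable exactly when some corridor has both doors open, which is the set-disjointness problem.

Section 4 replaces the rollout by $O(\log(N/\delta))$ rounds and polylogarithmically many calls. If there are too few rounds for the local heads to cross a corridor, all information must pass through the global heads. Each call to these heads can be simulated with polylogarithmically many bits, which is too few for disjointness. Appendix C gives the proof.

**Corollary 3 (Exponential separation).** *On the instances of Theorem 2(a), at any margin $\delta\ge(ND)^{-O(1)}$, the given network needs $e^{\Omega(D)}$ uniform retracted steps. The network of Theorem 1 with $\lambda=8$ solves them in $e^{O(D)}$ such steps. It solves them in $O(D)$ steps if the retraction is removed or the grid is made geometric.*

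This follows by combining the two theorems.

## 4 Compressing Long Rollouts

The compression theorem treats the denoiser as a black box. Its constants do not depend on the dimension or the number of positions. Distances between tuples are maxima over their components.

**Definition 4 (Smooth denoiser).** Let $M\ge1$, $0<\rho\le1$, and $\Lambda=M/\rho$. A map $F$ is *$(M,\rho)$-smooth* if:

1. $F$ extends holomorphically, with $\|F\|\le M$, to the complex $\rho$-neighborhood of the real set $\{\|z\|\le2,\ \|u\|\le1,\ 0\le t\le1\}$.
2. $F$ is $\Lambda$-Lipschitz in $(z,u)$ on all real inputs with $\|u\|\le1$ and $0\le t\le1$.

Every fixed smooth Transformer has this property with constant $M$ and $\rho$ (Lemma 10).

A *position-wise procedure* keeps a list of latent states, starting from $z_0$. In each round it makes parallel calls to $F$ on stored states and stores the results. Between rounds it forms new states by a map that acts on each position separately.

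> **Theorem 5 (Compression).** Let $q=\Lambda\log(N/\delta)$. There is a position-wise procedure, depending only on $N,\delta,M,\rho$, that uses $O(q)$ rounds and $O(q^3)$ calls and has the following guarantee. For every $(M,\rho)$-smooth $F$ and every $z_0$ whose uniform retracted rollout is $\delta$-regular, it outputs $\tilde z$ with
> $$\|\tilde z-z_N\|\le\delta/4.$$
> Its maps between rounds are $O(N/\delta)$-Lipschitz. All implied constants are absolute.

**Why the rollout compresses.** Solving the limiting differential equation accurately would not suffice. Discretization errors can be amplified by a power of $N$, and a network trained through its rollout may rely on them. We therefore work with the discrete orbit itself.

When $m$ steps remain, its $j$-th finite difference is at most $(C\Lambda j/m)^j$. The orbit is consequently very close to a polynomial of degree $O(q)$ over the next $m/(C\Lambda)$ steps. The rollout has $O(\Lambda\log N)$ such blocks, and $O(q)$ sampled steps determine each block. Picard iteration finds the states at all sampled steps in $O(q)$ rounds. Appendix B gives the proof.

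**Remark 6 (The number of rounds is optimal).** The network of Theorem 1 is $\lambda$ times a fixed network, so $\Lambda=O(\lambda)$. On a path, case (c) shows that blocking the neighbor of the root changes a logit $\Omega(\lambda\log(N/\lambda))$ hops away. One round of calls moves information by one hop. For $N\ge\lambda^2$ and $\delta=1/N$, every position-wise procedure therefore needs $\Omega(q)$ rounds.

## 5 Related work

**Serial computation in flows.** Liu (2025) limits the power of diffusion models with exact scores. Closest to this paper, Zhang et al. (2026) simulate a bounded $L$-Lipschitz flow in $O(L)$ rounds of up to $N$ calls. They recover depth through self-conditioning, or through a Lipschitz constant that grows with the problem. We share their use of parallel Picard iteration, which Shih et al. (2023) applied to diffusion sampling. Theorem 5 also bounds the total number of calls, and this is what the unconditional bound requires. Theorem 1(a) obtains linear depth with fixed weights and no self-conditioning. It falls outside their hypothesis because $\psi$ is not Lipschitz near the origin.

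**Near-identity maps.** Analytic maps close to the identity are exponentially close to flows (Neishtadt, 1984). Lemma 8 adapts the complex-parameter proof of Gelfreich and Vieiro (2024) to maps close to a projection. Multi-revolution methods (Chartier et al., 2014) approximate many iterates of a near-identity map to a fixed order. Lee et al. (2018) combine polynomial collocation with Picard iteration for differential equations.

**Transformer lower bounds.** Reductions from disjointness to attention appear in Sanford et al. (2023). Polynomial approximation of attention with bounded logits is used by Alman and Song (2023). A sensitivity argument in the style of Hahn (2020) would give only a bound on $N$ that is polynomial in the input length, since a rollout can amplify perturbations by a power of $N$.

**Normalization and speed.** The dependence of the effective step size on the norm is familiar from scale-invariant optimization (van Laarhoven, 2017). Karagodin et al. (2025) view normalization as regulating speed in attention dynamics. Theorem 1 turns this effect into serial computation.

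## 6 Limitations

Theorem 2 is asymptotic. Its constants and the size of its hard graphs depend on the network, and it gives no numerical prediction for $30\times30$ mazes at $N=128$. It does not cover ReLU activations, hard attention, networks that grow with the input, or the random grids used to train UFM.

Theorem 1 uses local attention, a biased initial state, and an input normalization that remains active down to norms of order $1/N$. It concerns representable weights only. The model that Izermine et al. trained without retraction shows growing norms, so it does not appear to use the shrinking mechanism constructed here.

## 7 Conclusion

For fixed smooth Transformers at inverse-polynomial margin, the worst-case distance covered by $N$ uniform retracted steps is logarithmic in $N$. A fixed network can reach linear distance without retraction, or with retraction on a geometric grid. The second option keeps the stabilizer and changes only the schedule. Whether rollout training can exploit it is a natural next experiment.

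## References

- J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41(6), 2012.
- P. Chartier, J. Makazaga, A. Murua, and G. Vilmart. Multi-revolution composition methods for highly oscillatory differential equations. *Numer. Math.* 128, 2014.
- V. Gelfreich and A. Vieiro. On exponentially accurate approximation of a near the identity map by an autonomous flow. arXiv:2411.03188, 2024.
- L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2), 1977.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
- F. Izermine, H. Bai, O. Davis, and T. K. Rusch. Unrolled flow models for reasoning. arXiv:2610.09759, 2026.
- B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5(4), 1992.
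- N. Karagodin, S. Ge, Y. Polyanskiy, and P. Rigollet. Normalization in attention dynamics. arXiv:2510.22026, 2025.
- Y. T. Lee, Z. Song, and S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.
- M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6(6), 1993.
- Y. Liu. Perfect diffusion is $\mathsf{TC}^0$ – bad diffusion is Turing-complete. arXiv:2507.12469, 2025.
- A. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48, 1984.
- A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.* 106(2), 1992.
- C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.
- A. Shih, S. Belkhale, S. Ermon, D. Sadigh, and N. Anari. Parallel sampling of diffusion models. *NeurIPS*, 2023.
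- T. van Laarhoven. L2 regularization versus batch and weight normalization. arXiv:1706.05350, 2017.
- Z. Zhang, L. Gao, M. Gu, X. Chen, M. Luo, K. Lyu, and T. He. Self-conditioning enables deep sequential reasoning in flow matching. arXiv:2610.19628, 2026.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, and Y. Tian. Reasoning by superposition: a theoretical perspective on chain of continuous thought. arXiv:2505.12514, 2025.

## Appendix Overview

- Appendix A builds the network and proves Theorem 1.
- Appendix B proves the compression theorem, Theorem 5.
- Appendix C derives the lower bound, Theorem 2.

## A Construction and Proofs

### A.1 The network

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, with $e_1=(1,0)$. Write the normalized state of a vertex as $u=(u_y,u_x)$, and its *slope* as $s=u_x/|u_y|$. The vertex is:

- *on* if $u_x\ge|u_y|$, so that $u_x>0.7$;
- *waiting* if $|s|<1$, so that $|u_y|>0.7$;
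- *off* if $|s|\le1/4$, so that $|u_x|\le1/4$.

An off vertex is also waiting. Initially every vertex is off.

Let $p$ be the one-hot type of the vertex, and embed $h=(u,p,0,0,0)$. Since $|h|^2=2$, the normalization $\nu$ is a fixed rescaling, which the weights can undo.

The local head attends to the inputs of the vertex, or to the vertex itself if it has none. Its key and value are $u_x$. Its query is $14$ at OR gates and $-14$ at AND gates. Its output $a$ lies between the smallest and largest input value. It is within $(\ln4)/14<0.1$ of the largest at an OR gate, and of the smallest at an AND gate.

Fix a continuous $\varphi:\mathbb R\to[0,1]$ that equals $0$ below $0.4$ and $1$ above $0.6$. Define the *trigger* $g$ to be $50$ at true vertices, $0$ at false vertices, and $50\,\varphi(\max(u_x,a))$ at gates. It has two properties.

- **(T1)** A gate has $g=50$ if it is on, or if its on inputs satisfy it.
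- **(T2)** If all underivable vertices are off, they all have $g=0$.

For (T2), an underivable OR gate has only underivable inputs, and an underivable AND gate has at least one. In both cases $a\le0.35$.

A one-hidden-layer SiLU network approximates any continuous function uniformly on a compact set (Leshno et al., 1993). We use one as $\Phi$, write its result into the three spare coordinates, and multiply by $\lambda$ at the output. This gives
$$\hat x=\lambda\Big[\big((-1+3\mathrm i)u_y,\ -2u_x+g\big)+e\Big],\qquad |e|\le\eta:=0.01.$$
The logit of a final state $(y,x)$ is $x/\lambda-2$.

### A.2 One step

Both updates have the form $z_{k+1}=\alpha_k\lambda\,(Y,X)$ at each vertex, where
$$Y=(r-1+3\mathrm i)u_y+e_y,\qquad X=(r-2)u_x+g+e_x.$$
Here $r=(1-\alpha_k)/(\alpha_k\lambda)$ in a retracted step. In a plain step, $r$ is this number times the norm of the vertex's state.

Put $H=\sqrt{(r-1)^2+9}$. For all $r\ge0$,
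$$\max(3,\ |r-2|+1)\le H\le r+4,\qquad \big||Y|-H|u_y|\big|\le\eta.\tag{3}$$

**Lemma 7 (Invariants).** *For every $r\ge0$:*

1. *An off vertex with $g=0$ stays off.*
2. *An on vertex with $g=50$ stays on.*
3. *A waiting vertex stays waiting or turns on. If $g=50$, its slope increases by at least $40/(r+5)$.*

*Proof.* For the first claim, (3) gives
$$4|X|\le(H-1)|u_y|+4\eta\le|Y|-|u_y|+5\eta\le|Y|.$$

For the second, $X\ge ru_x+48-\eta\ge r|u_y|+4+\eta\ge|Y|$.

For the third, $g\ge0$ gives $X\ge-(H-1)|u_y|-\eta$. Hence $X+|Y|\ge|u_y|-2\eta>0$, so the new state is waiting or on. If $g=50$, then
$$X-s|Y|\ge50-|r-2-H|-2\eta\ge40.$$
Dividing by $|Y|\in[2,r+5]$ gives the increase in slope. ∎

### A.3 Proof of Theorem 1

By induction using (T1), (T2), and Lemma 7, underivable vertices stay off, all other vertices are waiting or on, and on vertices stay on. A waiting vertex has $|Y|\ge2$ and an on vertex has $X\ge47$. Every state after the first therefore has norm at least $2\alpha_k\lambda\ge1/N$, which gives regularity.

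In the last step $\alpha=1$ and $r=0$, so the logit is $X-2$. At an underivable vertex $|X|\le0.51$. At a vertex with $g=50$ we have $X\ge47$. By (T1), it remains to show that all vertices of depth at most $D-1$ are on in $z_{N-1}$.

Lemma 7 shows that a waiting vertex with $g=50$ and $r\le15$ turns on in one step. So if every waiting vertex has $r\le15$ from step $k_0$ onward, all vertices of depth at most $D-1$ are on in $z_{k_0+D}$.

*Case (a).* Fix a vertex and let $b_k=r|u_y|$ at step $k$. Since $r=(N-k-1)|z_k^{(i)}|/\lambda$,
$$b_{k+1}=\frac{N-k-2}{N-k}|Y|\le|Y|\qquad(k\le N-2).$$
We have $H\le r-1/2$ for $r\ge10$, and $H\le9.5$ for $r\le10$. While the vertex waits, (3) therefore gives
$$b_{k+1}\le\max(10,\ b_k-1/3).$$
Initially $b_0\le1.1N/8\le N/6$. From step $k_0=\lceil N/2\rceil$ onward, every waiting vertex thus has $b_k\le10$ and $r\le15$. Finally, $N\ge2D+2$ implies $k_0+D\le N-1$.

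*Case (b).* Here $r\le1.1/\lambda$ at every step, so we may take $k_0=0$.

*Case (c).* Let $m=N-k$. Then $r\le1.1m/\lambda$. For $m\ge\lambda$, a waiting vertex with $g=50$ gains at least $6\lambda/m$ in slope.

Split these steps greedily into consecutive runs on which $\sum\lambda/m$ lies in $[1/3,4/3)$. The total is at least $\lambda\ln(N/\lambda)\ge2D$, so there are at least $D$ complete runs. A vertex with $g=50$ throughout a run is on at its end. After $D$ runs, all vertices of depth at most $D-1$ are on. ∎

## B Proof of the Compression Theorem

### B.1 Notation and early steps

Write $m_k=N-k$ and $\Delta z_k=z_{k+1}-z_k$. For $k\ge1$, the update is
$$z_{k+1}=\psi(z_k)+B(z_k,m_k),\qquad B(z,m)=\frac{F(z,\psi(z),1-m/N)-\psi(z)}{m}.$$
We use the parameters
$$\bar m=\lceil C_2\Lambda\rceil,\qquad k_1=\lceil C_2\log(1/\delta)\rceil,\qquad j=\lceil C_3q\rceil,\qquad a=k_1+j,$$
where the absolute constant $C_2$ is large, and $C_3$ is large in terms of $C_2$.

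To *run a step directly* means to apply (1) or (2) with $\psi$ replaced by $x\mapsto x/\max(|x|,\delta)$ at each position. This changes nothing on a $\delta$-regular rollout, and it makes each step $(\Lambda/\delta)$-Lipschitz. If $N<a+\bar m$, then $N=O(q)$ and we run all steps directly. Assume from now on that $N\ge a+\bar m$.

Definition 4 gives $\|F\|\le\Lambda(1+\|z\|)$. Hence $\|z_1\|\le2/\delta$, and for $k\ge1$ with $m_k\ge\bar m/2$,
$$\|z_{k+1}\|\le1+(1+\|z_k\|)/10.$$
The norm therefore falls below $2$ before step $k_1$ and stays there in this range. From then on $\|B\|\le2M/m_k$, so
$$\|z_k-\psi(z_k)\|\le2M/m_k\le1/2\qquad(k\ge k_1,\ m_k\ge\bar m/2).\tag{4}$$

### B.2 Finite differences of the orbit

**Lemma 8 (Discrete analyticity).** *Let $C_1=10^5$. Suppose $k>j$, $m_k\ge C_1\Lambda j$, and the inequality (4) holds at index $k-j$. Then*
$$\|\Delta^jz_k\|\le(C_1\Lambda j/m_k)^j.$$

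*Proof.* Put $z_*=z_{k-j}$, $y_*=\psi(z_*)$, $m_*=m_k+j$, and $r=\rho/200$.

Extend $\psi$ to complex vectors by $x\mapsto x/\sqrt{x\cdot x}$, using the bilinear dot product and the principal root. Within distance $1/4$ of $y_*$ this map is holomorphic and bounded by $2$. By Cauchy's estimate, it is $16$-Lipschitz within distance $1/8$. For $\|w-y_*\|\le r$ we also have $\psi(\psi(w))=\psi(w)$. If in addition $|m-m_*|\le rm_*$, then $B(w,m)$ is holomorphic and bounded by $4M/m_*$.

Introduce a complex step multiplier $\mu$:
$$T_\mu(w,m)=\big(\psi(w)+\mu B(w,m),\ m-\mu\big).$$
Let $w_l(\mu)$ be the first component of $T_\mu^l(z_*,m_*)$.

*Size.* Let $R=2m_*/(C_1\Lambda j)\ge2$, $|\mu|\le R$, and $\beta=4MR/m_*$. By (4), $\|w_0-y_*\|<r$. As long as the orbit stays in the region above, idempotence gives
$$\|\psi(w_{l+1})-\psi(w_l)\|=\|\psi(\psi(w_l)+\mu B)-\psi(\psi(w_l))\|\le16\beta.$$
By induction, for $l<2j$,
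$$\|w_{l+1}-y_*\|\le(16l+1)\beta\le256\rho/C_1<r.$$
The second component moves by at most $2jR\le rm_*$. So $w_0,\dots,w_{2j}$ are holomorphic on $|\mu|\le R$ and stay within $r$ of $y_*$. Consequently $\|\Delta^jw_j(\mu)\|\le2^j$ there. At $\mu=1$ this is the true orbit, so $\Delta^jw_j(1)=\Delta^jz_k$.

*Order of vanishing.* Consider functions $\phi(w,m,\mu)$ holomorphic near both $(z_*,m_*,0)$ and $(y_*,m_*,0)$. Define
$$(E\phi)(w,m,\mu)=\phi(T_\mu(w,m),\mu).$$
Both base points are sent to the second one, so $E$ preserves this class.

Since $T_0\circ T_0=T_0$, the function $(E^2-E)\phi$ vanishes at $\mu=0$. It is therefore $\mu$ times another function in the class. As $E$ commutes with multiplication by $\mu$, the function $(E^2-E)^j\phi$ is divisible by $\mu^j$. For $\phi=w$, its value at $(z_*,m_*,\mu)$ is
$$(E-1)^jE^j\phi=\Delta^jw_j(\mu).$$

The Schwarz lemma now gives $\|\Delta^jw_j(1)\|\le(2/R)^j=(C_1\Lambda j/m_*)^j$. ∎

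### B.3 Polynomial blocks

Starting at index $a$, form consecutive blocks $I_1,\dots,I_J$. A block that starts with $m\ge\bar m$ steps remaining has length $\ell=\lfloor m/\bar m\rfloor$. Stop at the first block boundary $k_2$ with $m_{k_2}<\bar m$. Since $\ell\ge m/(2\bar m)$,
$$J\le2\bar m\ln N+1.$$
Every index $i$ in a block satisfies $m_{i+2}\ge m/2$.

Let $d_i=z_{i+2}-z_{i+1}$. We claim that on each block there is a vector-valued polynomial $P$ of degree less than $j$ with
$$\|d_i-P(i)\|\le2^{1-j}.\tag{5}$$

If $\ell\le j$, interpolate exactly. Otherwise $m/2\ge\bar mj/2\ge C_1\Lambda j$, and Lemma 8 gives
$$\|\Delta^jd_i\|\le2(2C_1\Lambda j/m)^j$$
on the block. Let $P$ interpolate the first $j$ values. By the discrete Taylor formula, the error is at most
$$\binom{\ell}{j}\max_i\|\Delta^jd_i\|\le2\,(2eC_1\Lambda\ell/m)^j\le2^{1-j},$$
provided $C_2\ge4eC_1$.

The next lemma sums such polynomials from few values.

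**Lemma 9 (Sparse summation).** *Let $I$ be a set of $\ell$ integers. There is $S\subseteq I$ with $|S|\le4j$ such that every $I'\subseteq I$ admits weights $(A_s)_{s\in S}$ with $\sum_s|A_s|\le3\ell$ and*
$$\sum_{i\in I'}P(i)=\sum_{s\in S}A_sP(s)\qquad\text{for all polynomials with }\deg P<j.$$

*Proof.* Batson et al. (2012, Theorem 3.1) prove the following. If vectors $v_i\in\mathbb R^p$ satisfy $\sum_iv_iv_i^\top=\mathrm{Id}$, there are weights $\omega_i\ge0$, at most $4p$ of them nonzero, with
$$\mathrm{Id}\preceq\sum_i\omega_iv_iv_i^\top\preceq9\,\mathrm{Id}.$$

Apply this to the evaluations of an orthonormal basis of the polynomials of degree less than $j$, viewed as functions on $I$. With $S$ the support of $\omega$,
$$\sum_{i\in I}P(i)^2\le\sum_{s\in S}\omega_sP(s)^2\le9\sum_{i\in I}P(i)^2.$$
Taking $P=1$ gives $\sum_s\omega_s\le9\ell$.

The functional $P\mapsto\sum_{i\in I'}P(i)$ has norm at most $\sqrt\ell$ in the $\omega$-weighted inner product. Let $P_0$ represent it, and put $A_s=\omega_sP_0(s)$. Cauchy–Schwarz gives $\sum_s|A_s|\le\sqrt{9\ell}\sqrt\ell$. ∎

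### B.4 A Lipschitz formula for the increments

The retracted update is not close to the identity in the radial direction. For this reason we use the delayed increment $d_i$, which depends only weakly on $z_i$ in every direction.

Fix a smooth radial map $\chi$ from $\mathbb R^d$ into the unit ball with $\chi(x)=x/|x|$ for $|x|\ge1/2$. Its first two derivatives can be bounded independently of $d$. Let $\pi$ be the projection onto the ball of radius $2$. Applying both maps position-wise, define
$$\tilde B(z,m)=\frac{F(\pi(z),\chi(z),1-m/N)-\chi(z)}{m}.$$
With $u=\chi(z)$ and $b=\tilde B(z,m)$, define
$$\mathcal D(z,m)=\chi(u+b)-\chi(u)-b+\tilde B(u+b,\ m-1).$$
Evaluating $\mathcal D$ takes two calls to $F$. By (4), $\mathcal D(z_i,m_i)=d_i$ on every block.

The map $\tilde B(\cdot,m)$ is bounded by $2M/m$ and is $O(\Lambda/m)$-Lipschitz. The expression $\chi(u+b)-\chi(u)$ is $O(\|b\|)$-Lipschitz in $u$ and $O(1)$-Lipschitz in $b$. Hence, for $m\ge\bar m/2$,
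$$\mathcal D(\cdot,m)\ \text{is }O(\Lambda/m)\text{-Lipschitz on all real states},\tag{6}$$
with a constant independent of $C_2$.

### B.5 Proof of Theorem 5

Run the first $a+1$ steps directly to obtain $z_a$ and $z_{a+1}$. For $a<k\le k_2$,
$$z_k=z_{a+1}+\sum_{i=a}^{k-2}d_i.$$

Let $S_b\subseteq I_b$ be given by Lemma 9. Let $A_{k,s}$, for $s\in S_b$, be the weights for the set $\{i\in I_b:i\le k-2\}$. They are zero when this set is empty. For a family $x=(x_s)$ of guesses indexed by $\bigcup_bS_b$, put $\Gamma_a(x)=z_a$ and
$$\Gamma_k(x)=z_{a+1}+\sum_{b=1}^J\sum_{s\in S_b}A_{k,s}\,\mathcal D(x_s,m_s)\qquad(a<k\le k_2).$$

*The true orbit is almost a fixed point.* By (5) and Lemma 9, a block of length $\ell$ contributes an error of at most $(\ell+3\ell)2^{1-j}$. Therefore
$$\|\Gamma_k(z)-z_k\|\le8N2^{-j}.$$

*The map contracts.* By (6), the contribution of one block has Lipschitz constant $O(\Lambda\ell/m)=O(1/C_2)$. Choose $C_2$ so that this is at most $1/4$. For $k\in I_b$, only blocks $1,\dots,b$ contribute. Hence $x\mapsto(\Gamma_s(x))_s$ is $1/2$-Lipschitz in the norm
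$$\|x\|_*=\max_b\,2^{-b}\max_{s\in S_b}\|x_s\|.$$

*The procedure.* Start from $x=0$ and apply this map $j$ times. The two estimates give $\|x-z\|_*\le18N2^{-j}$, and then
$$\|\Gamma_{k_2}(x)-z_{k_2}\|\le20N\,2^{J-j}.$$

Run the remaining steps directly from $\Gamma_{k_2}(x)$. There are fewer than $\bar m$ of them, so they multiply the error by at most $(\Lambda/\delta)^{\bar m}\le(N/\delta)^{\bar m}$. Both $J$ and $\bar m\log(N/\delta)$ are $O(q)$, with constants independent of $C_3$. A large $C_3$ therefore makes the final error at most $\delta/4$.

The procedure uses $O(a+j+\bar m)=O(q)$ rounds and $O(a+\bar m+Jj^2)=O(q^3)$ calls. Its other operations are $\chi$, $\pi$, the floored normalization, and linear combinations of total weight $O(N)$. These act position-wise and give $O(N/\delta)$-Lipschitz maps between rounds. ∎

## C Proof of the Lower Bound

In this appendix, implied constants may depend on the fixed network. They do not depend on the host graph, the instance, $n$, $N$, or $\delta$.

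### C.1 Transformers are smooth denoisers

**Lemma 10.** *A fixed smooth Transformer is $(M,\rho)$-smooth with constant $M$ and $\rho$. Each of its layers is $O(1)$-Lipschitz on real inputs.*

*Proof.* The vectors $\nu(h_i)$ lie in the unit ball. Hence, on real inputs, all queries, keys, values, head outputs, and residual increments are bounded by a constant. When $\|z\|\le2$, so are the hidden states.

Each position-wise analytic map has a bounded holomorphic extension to a complex neighborhood of the relevant compact set. For a head, perturb the queries and keys by a small enough constant that all logits have imaginary part at most $1$. Each exponential then has real part at least half its modulus. The denominator is nonzero, and the output is at most $2\max_i|V_i|$, whatever the number of positions.

By Cauchy's estimate, each of these finitely many maps is $O(1)$-Lipschitz near its real inputs. Their composition is therefore holomorphic and bounded on a neighborhood of constant radius.

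Finally, $\nu$ is globally Lipschitz with bounded range, so every layer is globally Lipschitz on real inputs. Enlarging $M$ gives the second condition of Definition 4. ∎

### C.2 Two-party simulation

**Lemma 11.** *Let $U_A$ and $U_B$ be vertex sets at distance at least $L$ in the host graph. Alice knows the instance outside $U_B$, Bob knows it outside $U_A$, and both know $z_0$. Put $q=\log(N/\delta)$.*

*There is a constant $c_0>0$ such that, if $q\le c_0L$, the players can exchange $O(q^\kappa)$ bits with the following result. Whenever the uniform retracted rollout is $\delta$-regular, each $z_N^{(i)}$ is known to within $\delta/2$ by a player designated in advance.*

*Proof.* Assign to Alice the positions at distance at least $L/2$ from $U_B$, and the rest to Bob. Bob's positions are then at distance at least $L/2$ from $U_A$.

By Lemma 10, Theorem 5 gives a procedure with $O(q)$ rounds and $O(q^3)$ calls. Each player runs a full copy of it, treating the unknown vertices as blocked. They communicate only to evaluate global heads, to an accuracy $\eta$ chosen below.

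*Global heads.* Queries and keys are bounded, so for some $g=O(\log(1/\eta))$,
$$\Big|e^{\langle Q,K\rangle}-\sum_{|\beta|\le g}\frac{Q^\beta K^\beta}{\beta!}\Big|\le\eta,$$
where $\beta$ ranges over multi-indices. For each such $\beta$, each player sends
$$\frac1n\sum_iK_i^\beta\,(1,V_i),$$
summed over that player's assigned positions and rounded to accuracy $\eta$. There are at most $(g+1)^{d_h}$ multi-indices, and each entry has magnitude $e^{O(g)}$. This costs $O(\log^{d_h+1}(1/\eta))$ bits.

The softmax denominator divided by $n$ is bounded below by a constant, and $\sum_\beta|Q^\beta|/\beta!=O(1)$. Both players can therefore evaluate the head for any query, within $O(\eta)$, on the keys and values supplied by the assigned players.

*Errors.* Suppose $s$ layers have been executed in sequence. Call a position *valid* for Alice if its distance from $U_B$ exceeds $s$, and define validity for Bob symmetrically. The procedure executes $O(q)$ layers in sequence. For small $c_0$ this is fewer than $L/2$, so assigned positions remain valid throughout.

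Let $\mathcal E$ be the largest error at a valid position in either copy, relative to the exact procedure on the true instance. A local head at a valid position reads only positions that were valid one layer earlier. A global head reads only assigned positions. By Lemma 10, a layer turns $\mathcal E$ into $O(\mathcal E+\eta)$. Each map between rounds multiplies it by $O(N/\delta)$.

The final error is thus $\eta\,e^{O(q^2)}$. Choosing $\log(1/\eta)=Cq^2$ for a large $C$ makes it at most $\delta/4$, and Theorem 5 contributes another $\delta/4$. The total communication is
$$O(q^3)\cdot O(q^{2d_h+2})=O(q^\kappa).\qquad∎$$

### C.3 Proof of Theorem 2

Deciding whether two subsets of $\{1,\dots,W\}$ intersect, with public randomness and success probability $2/3$, requires $\Omega(W)$ bits (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

Suppose the host graph contains $W$ corridors, each with one door in $U_A$ and one in $U_B$, where these two sets are at distance at least $L$. Suppose also that the target is reachable exactly when some corridor has both doors open. Each player opens the doors indexed by their set, and they draw $z_0$ from public randomness.

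If $q=\log(N/\delta)\le c_0L$, they apply Lemma 11. The player assigned to the target reports the sign of the approximate logit. If the sampler solves these instances with margin $\delta$, that sign is correct with probability at least $2/3$. Hence $q^\kappa=\Omega(W)$. Including the case $q>c_0L$, we obtain
$$\log(N/\delta)=\Omega\big(\min(L,\ W^{1/\kappa})\big).\tag{7}$$

*Part (a).* Let $W$ be the least power of two with $W\ge D^\kappa$, and put $L=D-2\log_2W$. For large $D$ we have $L\ge D/2$.

Take two complete binary trees with $W$ leaves each, rooted at the root and at the target. Join corresponding leaves by disjoint paths of length $L$. The leaves are the doors, and all other vertices are open. This graph has maximum degree three and $O(D^{\kappa+1})$ vertices. Whenever the target is reachable, its distance is exactly $D$. Equation (7) gives $\log(N/\delta)=\Omega(D)$.

*Part (b).* In the $w\times w$ grid, open the first column, the last column, and every second row, and block the other cells. Place the root in the first column and the target in the last. The open rows are the corridors, with doors in columns $2$ and $w-1$. Then $W=\lfloor w/2\rfloor$ and $L=w-3$, so (7) gives $\log(N/\delta)=\Omega(w^{1/\kappa})$. Bounded values of $w$ are covered by decreasing $c$, since $N/\delta\ge4$. ∎
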